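# A Short Proof of the Optimal Error Rate of Stochastic Block Model with Symmetric Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node features make community detection more reliable. Zhao, Sima and Huang measured this gain by finding the optimal error rate of exact recovery in the balanced two-community stochastic block model with side information. We give a short, self-contained proof of their results for dense and sparse graphs. The lower bound counts only exact ties, in which swapping two nodes leaves the likelihood unchanged. These ties can be arranged into disjoint events, so no correlation estimate is needed. The proof also weakens the extra condition of the sparse case to $\sqrt a-\sqrt b>\sqrt2$.**

## I. Introduction

Community detection asks for the hidden labels of the nodes of a network. In the stochastic block model (SBM), the labels are seen through a random graph whose edges are more frequent inside a community. When each node also carries features that depend on its label, one wants to know how much faster the probability of error decays.

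Zhao, Sima and Huang [1] answered this question for two communities of equal size. Their main theorem concerns edge probabilities $a\log n/n$ and $b\log n/n$, with $\gamma\log n$ features per node drawn from $p_0$ or $p_1$. Put

$$c=(\sqrt a-\sqrt b)^2,\qquad \mu=\gamma D_{1/2}(p_0\|p_1)+c-2. \tag{1}$$

The theorem bounds the error probability of maximum likelihood from above by $(\frac14+o(1))n^{-\mu+o(1)}$ when $\mu>0$. It gives a lower bound of the same form when

$$c-2>3a^{1/3}b^{1/3}(a^{1/6}-b^{1/6})^2. \tag{2}$$

We prove this theorem and its dense counterpart by an elementary argument. Take two nodes with opposite labels. If each has equally many neighbors in the two communities and their features have the same histogram, then swapping them does not change the likelihood. The Cauchy–Schwarz inequality shows that such a tie already has the right exponent. If we also require every other node to have most of its neighbors in its own community, the tied pair is unique. The probabilities for different pairs then simply add up.

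Section II discusses earlier work and Section III sets up the model. Section IV treats dense graphs by means of two lemmas. Section V obtains the main theorem from the same lemmas and the uniqueness argument. Section VI concludes.

As for notation, $n\ge4$ is even, $N=n/2$, and logarithms are natural. The *type* of a sequence is its histogram. We write $\mathrm{Bern}(p)$ and $\mathrm{Binom}(t,p)$ for the Bernoulli and binomial laws. The Rényi divergence of order $\frac12$ is $D_{1/2}(f\|g)=-2\log\sum_x\sqrt{f(x)g(x)}$. Constants in $O$, $\Omega$ and $\Theta$ depend only on the fixed parameters of the model.

## II. Related Works

The only earlier proof of these rates that we know is that of [1]. It estimates a single swap with Sanov's theorem and a binomial tail estimate from [2], and it handles large swaps with a lemma from [3]. Its sparse lower bound uses the Bonferroni inequality, which calls for separate estimates on disjoint and overlapping pairs of swaps. The overlapping pairs need a further Chernoff bound and Hölder's inequality, and they are the source of condition (2). Our proof needs none of these steps.

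The threshold for exact recovery was found in [2], [4] without side information, and it is studied with side information in [5]–[7]. Those threshold results decide whether the error vanishes, whereas we need its exact rate of decay.

Several of our ingredients are known. The union bound over swaps follows [2], and it appears with Bhattacharyya coefficients in [8]. The role of nodes that lack a majority of neighbors in their own community is central to [2], [4]. Nodes with opposite labels and identical degree profiles were used in [9], [10] to prove impossibility below the threshold. Passing to the normalized geometric mean of two laws is classical [11]. Our contribution is a choice of tie events that are disjoint and factor into independent conditions, which makes them give the exact rate above the threshold.

## III. Mathematical Models

We use the model of [1].

**Definition 1** (SBMSI)**.** *Let $0\le q<p\le1$, and let $p_0,p_1$ be distributions on a finite alphabet $\mathcal X$. The labeling $Y$ is uniform on $\{y\in\{\pm1\}^n:\sum_i y_i=0\}$. Given $Y$, the following observations are independent:*

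1) *each pair of nodes is an edge of the graph $G$ with probability $p$ if their labels agree, and with probability $q$ otherwise;*
2) *each node has $m$ features, drawn from $p_0$ if its label is $1$ and from $p_1$ otherwise.*

The alphabet is finite in the proofs of [1] as well. Remark 1 removes this restriction. We consider two regimes, with $p_0,p_1$ and $\gamma\ge0$ fixed:

1) dense SBMSI: $p,q$ are fixed and $m=\lfloor\gamma n\rfloor$;
2) sparse SBMSI: $p=a\log n/n$, $q=b\log n/n$ and $m=\lfloor\gamma\log n\rfloor$, where $a>b\ge0$ are fixed.

All labelings below are balanced. Let $P_y$ be the likelihood of the observations under $y$. The maximum likelihood (ML) estimator $\hat Y$ maximizes $P_y$, with ties broken in any way. Since the prior is uniform, no estimator has a smaller error probability.

**Definition 2** (Error Rate of Exact Recovery)**.** *The error rate is $P_e=P(\hat Y\ne Y)$. If $\gamma=0$ or $p_0=p_1$, the global sign cannot be observed, and $y$ and $-y$ count as the same labeling.*

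Let $T$ be the event that some other labeling is at least as likely as the true one. Then

$$\tfrac12P(T)\le P_e\le P(T). \tag{3}$$

The right inequality is clear. For the left one, note that if $T$ occurs and $\hat Y=Y$, then the likelihood has at least two maximizers. Given any such observations, $\hat Y$ has posterior probability at most $\frac12$. Hence $P(T,\hat Y=Y)\le P_e$, and $P(T)\le 2P_e$.

By symmetry, we may compute $P(T)$ with the true labeling fixed. We call it $y^*$, and we call its two communities $V_+$ and $V_-$. Our bounds are expressed through

$$\rho=\sum_{x\in\mathcal X}\sqrt{p_0(x)p_1(x)},\qquad \beta=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad \theta=N\rho^m\beta^{n-2}. \tag{4}$$

Here $\rho\le1$ and $\beta<1$. We assume that the divergences are finite, that is, $\rho,\beta>0$. (An infinite divergence reveals the partition outright.)

## IV. Error Exponent for Dense SBMSI

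**Theorem 1.** *For dense SBMSI,*

$$-\lim_{n\to\infty}\frac1n\log P_e=\gamma D_{1/2}(p_0\|p_1)+D_{1/2}(\mathrm{Bern}(p)\|\mathrm{Bern}(q)). \tag{5}$$

This is Theorem 1 of [1]. The right side is the exponent of $\theta^2$, so the task is to compare $P(T)$ with $\theta^2$. The two lemmas that do so hold in both regimes.

### A. Proof of Theorem 1

**Lemma 1.** *In either regime, if $\theta\to0$ then $P(T)=O(\theta^2)$.*

*Proof.* There are $\binom Nk^2$ labelings $y$ obtained by swapping $k$ nodes of $V_+$ with $k$ nodes of $V_-$. Such a swap changes the laws of $2km$ features and $4k(N-k)$ edge indicators. By independence,

$$P(P_y\ge P_{y^*})\le\sum\sqrt{P_yP_{y^*}}=\rho^{2km}\beta^{4k(N-k)},$$

where the sum runs over all values of the observations. Therefore

$$P(T)\le\sum_{k=1}^{N}u_k^2,\qquad u_k=\binom Nk\rho^{km}\beta^{2k(N-k)}.$$

The term $k=N$ corresponds to $-y^*$, and it is needed only when $\gamma>0$ and $\rho<1$. In that case $u_N^2=\rho^{nm}=o(\theta^2)$, because $m\to\infty$ and $\theta\ge e^{-O(n)}$.

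Now let $1\le k\le N/2$, and put $s=k(1-k/N)$, so that $k/2\le s\le k$. Bernoulli's inequality gives $N^{k/N}\le1+k\le2k$. Hence $\binom Nk\le(eN/k)^k\le(2e)^kN^s$. Once $\theta\le1$, it follows that

$$u_{N-k}\le u_k\le(2e)^k(N\rho^m\beta^n)^s\le(2e)^k\theta^{k/2}.$$

Since $u_1=\theta$, we conclude that

$$P(T)\le2\theta^2+2\sum_{k\ge2}(4e^2\theta)^k+o(\theta^2)=O(\theta^2).\qquad\square$$

For $i\in V_+$ and $j\in V_-$, let $A_{ij}$ be the event that

- (a) $i$ has equally many neighbors in $V_+\setminus\{i\}$ and in $V_-\setminus\{j\}$;
- (b) $j$ has equally many neighbors in these two sets;
- (c) the features of $i$ and the features of $j$ have the same type.

Both sets have $N-1$ nodes, and the labels of $i$ and $j$ remain opposite when they are swapped. On $A_{ij}$, this swap therefore only permutes the factors of the likelihood. Thus $A_{ij}\subseteq T$.

**Lemma 2.** *With $L=16(np+1)^2(m+1)^{|\mathcal X|}$, we have $P(A_{ij})\ge\theta^2/(N^2L)$.*

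*Proof.* Let $f,g$ be distributions on a finite set, with $\kappa=\sum\sqrt{fg}>0$, and let $h=\sqrt{fg}/\kappa$. Write $f_t(\tau)$ for the probability that $t$ independent draws from $f$ have type $\tau$, and define $g_t,h_t$ likewise. The multinomial formula gives $f_t(\tau)g_t(\tau)=\kappa^{2t}h_t(\tau)^2$. So, by Cauchy–Schwarz, independent samples of size $t$ from $f$ and from $g$ have the same type with probability

$$\kappa^{2t}\sum_\tau h_t(\tau)^2\ \ge\ \kappa^{2t}\,\frac{h_t(S)^2}{|S|} \tag{6}$$

for every nonempty set $S$ of types.

For (c), take $f=p_0$, $g=p_1$, $t=m$, and let $S$ contain all types. Then (6) is at least $\rho^{2m}/(m+1)^{|\mathcal X|}$.

For (a) and (b), take $f=\mathrm{Bern}(p)$, $g=\mathrm{Bern}(q)$, $t=N-1$, and let $S$ contain the types with at most $np$ ones. Here $h=\mathrm{Bern}(r)$ with $r=\sqrt{pq}/\beta\le p$. The expected number of ones under $h$ is thus at most $np/2$, and Markov's inequality gives $h_t(S)\ge\frac12$. Then (6) is at least $\beta^{n-2}/(4(np+1))$.

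The three conditions involve disjoint sets of observations, so their probabilities multiply. $\square$

*Proof of Theorem 1.* In the dense regime $\theta\to0$, and $N^2L$ is polynomially bounded in $n$. By (3) and the two lemmas, $\log P_e=2\log\theta+O(\log n)$. Substituting (4) gives (5). $\square$

## V. Error Rate for Sparse SBMSI

In the sparse regime we cannot afford to lose the factor $N^2$, so we use all the pairs $(i,j)$. Recall $c$ and $\mu$ from (1).

**Theorem 2.** *For sparse SBMSI, if $\mu>0$ then*

$$P_e=O(n^{-\mu}). \tag{7}$$

*If $c>2$, and in particular if (2) holds, then also*

$$P_e=\Omega\!\left(\frac{n^{-\mu}}{(\log n)^{|\mathcal X|+2}}\right). \tag{8}$$

This contains Theorem 2 of [1]. Indeed, the right side of (2) is nonnegative, and positive constants and powers of $\log n$ are $n^{o(1)}$. Both bounds can therefore be written in the form $(\frac14+o(1))n^{-\mu+o(1)}$.

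The authors of [1] ask whether (2) can be relaxed, and Theorem 2 shows that it can. For example, $a=25/4$ and $b=1$ satisfy $c>2$ but not (2).

The lower bound does need some condition beyond $\mu>0$. Let $p_0=\mathrm{Bern}(0)$ and $p_1=\mathrm{Bern}(\frac12)$, so that $D_{1/2}(p_0\|p_1)=\log2$. The labels are determined as soon as every node of $V_-$ has a feature equal to $1$. Hence $P_e\le N2^{-m}=O(n^{-\mu-(1-c)})$, which is polynomially smaller than $n^{-\mu}$ when $c<1$.

Taking $\gamma=0$ in Theorem 2 gives the rate without side information everywhere above the recovery threshold.

**Corollary 1.** *For the balanced two-community SBM with $\sqrt a-\sqrt b>\sqrt2$, the error rate of ML satisfies*

$$\lim_{n\to\infty}\frac{\log P_e}{\log n}=2-(\sqrt a-\sqrt b)^2.$$

### A. Proof of Theorem 2

We have $\beta=1-\frac{c\log n}{2n}+O\big(\frac{\log^2n}{n^2}\big)$, so (4) gives $\theta^2=\Theta(n^{-\mu})$. Thus (7) follows from (3) and Lemma 1.

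For (8), define the *margin* of a node as the number of its neighbors in its own community minus the number in the other community. For $i\in V_+$ and $j\in V_-$, let $B_{ij}$ be the event that, after $i$ and $j$ are deleted from $G$, every remaining node has margin at least $2$. This event involves no feature and no edge at $i$ or $j$. It is therefore independent of $A_{ij}$.

*The event $B_{ij}$ is likely.* After the deletion, the margin of a given node is $K-K'$, where $K\sim\mathrm{Binom}(N-2,p)$ and $K'\sim\mathrm{Binom}(N-1,q)$ are independent. For $0<z\le1$,

$$P(K-K'\le1)\le\mathbb E\,z^{K-K'-1}\le z^{-1}\exp\big(-(N-2)p(1-z)+(N-1)q(z^{-1}-1)\big).$$

Take $z=\sqrt{b/a}$ if $b>0$, and $z=1/\log n$ if $b=0$. In both cases the right side is $n^{-c/2+o(1)}$. Since $c>2$, a union bound over the nodes gives $P(B_{ij})=1-o(1)$.

*The events $A_{ij}\cap B_{ij}$ are disjoint.* Suppose that $A_{ij}\cap B_{ij}$ occurs, and consider margins in the whole graph $G$. By (a) and (b), the nodes $i$ and $j$ have margin $-1$ if they are adjacent and $0$ otherwise. Every other node has margin at least $1$, since only one of $i,j$ lies in the community opposite to it. So $\{i,j\}$ is exactly the set of nodes with nonpositive margin, and the event cannot occur for two different pairs.

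All $N^2$ of these events lie in $T$. By (3) and Lemma 2,

$$2P_e\ge P(T)\ge\sum_{i\in V_+,\,j\in V_-}P(A_{ij})P(B_{ij})\ge(1-o(1))\frac{\theta^2}{L}.$$

Since $L=O((\log n)^{|\mathcal X|+2})$, this proves (8). $\square$

**Remark 1** (General alphabets)**.** Both error exponents remain valid for arbitrary densities $p_0,p_1$, with sums replaced by integrals. Only condition (c) must change. Let $F$ and $F'$ be the joint densities of the features of $i$ and $j$ before and after the swap, and replace (c) by $F'\ge F$. We still have $A_{ij}\subseteq T$. With $W=\log(F'/F)$, symmetry and Jensen's inequality give

$$2P(F'\ge F)\ge\int\min(F,F')=\rho^{2m}\,\mathbb E_h e^{-|W|/2}\ge\rho^{2m}\exp\Big(-\tfrac12\sqrt{\mathbb E_hW^2}\Big),$$

where $\mathbb E_h$ draws all $2m$ features independently from $h=\sqrt{p_0p_1}/\rho$. Under this law, $W$ is a sum of $m$ i.i.d. symmetric variables. Their variance is finite because $\sqrt{p_0p_1}\log^2(p_1/p_0)\le4(p_0+p_1)$ on the support of $h$. The factor $(m+1)^{|\mathcal X|}$ in $L$ thus becomes $2e^{O(\sqrt m)}$. This is $e^{o(n)}$ in the dense regime and $n^{o(1)}$ in the sparse regime.

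## VI. Conclusion

The error rates of [1] follow from a union bound and a count of exact ties between two nodes. Making the tied pair unique removes the need to estimate overlapping swaps, and it replaces condition (2) by $c>2$. For finite alphabets, the same argument determines the sparse error probability up to a power of $\log n$. The case $c\le2$ with $\mu>0$ lies outside the lower bound of [1] and outside ours, and the example in Section V shows that the exponent there can exceed $\mu$.
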